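# Superlinear convergence without second order conditions for a reduced secant method with bounded matrices

Claude

*Autonomous unpublished manuscript*

## Abstract

Gilbert's reduced secant algorithm minimizes a function subject to equality constraints of full rank. A piecewise linear Wolfe search keeps its BFGS matrices positive definite. When these matrices and their inverses are bounded, and the run does not escape, the known conclusion is that a subsequence of the optimality residuals tends to zero.

We show that the same bounds give much more, for the same algorithm. If the data are smooth and the search paths stay in a compact subset of the domain, the whole sequence converges Q-superlinearly to a stationary point, with unit step-sizes eventually. No convexity, second order condition or error bound is assumed. If two parameters of the algorithm satisfy $a_2\le a_1^2$, it is enough to bound the approximations of the inverse reduced Hessian. Conversely, both bounds hold automatically when the iterates converge to a point satisfying the second order sufficient conditions and the reduced displacements tend to zero.

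**Key words.** BFGS Formula, Constrained Optimization, Global Convergence, Reduced Secant Method, Superlinear Convergence, Wolfe's Conditions.

**Subject classification AMS:** 65K05, 90C30, 90C53.

## 1. Introduction

Let $\omega$ be an open convex subset of $\mathbb R^n$, and let $f:\omega\to\mathbb R$ and $c:\omega\to\mathbb R^m$ be smooth, with $m<n$. The problem studied in this paper is

$$\min\{f(x):x\in\omega,\ c(x)=0\}.\tag{1.1}$$

The Jacobian $A(x)$ of $c$ is assumed to have rank $m$. Let $A(x)^-$ be a right inverse of $A(x)$, and let the columns of $Z(x)^-$ form a basis of its kernel. With the *reduced gradient* $g(x):=Z(x)^{-T}\nabla f(x)$, the *stationary points* of (1.1) are the solutions of

$$c(x_*)=0,\qquad g(x_*)=0.\tag{1.2}$$

The reduced secant method of Coleman and Conn (1984) treats these two equations in turn:

$$y_k=x_k-A(x_k)^-c(x_k),\qquad x_{k+1}=y_k-Z(y_k)^-H_k\,g(y_k).\tag{1.3}$$

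The matrix $H_k$, of order $n-m$, approximates the inverse of the reduced Hessian of the Lagrangian. It is updated by the BFGS formula

$$H_{k+1}=\Big(I-\frac{\delta_k\gamma_k^T}{\gamma_k^T\delta_k}\Big)H_k\Big(I-\frac{\gamma_k\delta_k^T}{\gamma_k^T\delta_k}\Big)+\frac{\delta_k\delta_k^T}{\gamma_k^T\delta_k},\tag{1.4}$$

where $\delta_k$ is the reduced displacement and $\gamma_k$ is the change in $g$. Gilbert (1987, 1991) globalized (1.3) by searching along a piecewise linear path, on which Wolfe's conditions, and hence $\gamma_k^T\delta_k>0$, can be obtained. The resulting method is called algorithm RSA.

Gilbert (1987) proves two results on its convergence, both assuming that $(H_k)$ and $(H_k^{-1})$ are bounded. His Theorem 4.3 states that, apart from certain escaping runs,

$$\liminf_{k\to\infty}\big(\|c(x_k)\|+\|g(y_k)\|\big)=0 .$$

His Theorem 4.4 states that unit step-sizes are eventually accepted, under three further hypotheses: the iterates converge, the limit satisfies the second order sufficient conditions, and a Dennis–Moré condition holds. He attributes the lower limit to the repeated changes of the merit function, and remarks that it may be difficult to improve.

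Our purpose is to show that the bounds on the matrices already imply all that one hopes for from the method. Consider a run whose search paths stay in a compact subset of $\omega$, and assume the two bounds. We prove in Theorem 5.2 that $(x_k)$ converges to a stationary point $x_*$, that the step-sizes are eventually one, that the Dennis–Moré condition holds, and that

$$\sum_k\Big(\frac{|x_{k+1}-x_*|}{|x_k-x_*|}\Big)^2<\infty .\tag{1.5}$$

The reduced Hessian at $x_*$ may be singular or indefinite, and $x_*$ need not be isolated. If two parameters of the algorithm satisfy $a_2\le a_1^2$, the bound on $(H_k^{-1})$ also moves from the hypotheses to the conclusions. Theorem 5.4 shows that both bounds hold automatically if $(x_k)$ converges to a point satisfying the second order sufficient conditions and $\delta_k\to0$.

Let us compare this with other work. The piecewise search was extended by Gilbert (1997) and by Armand and Gilbert (2000), whose global results also rest on bounds on the matrices. Byrd and Nocedal (1991) need no such bounds for their reduced methods, but assume positive definiteness of the reduced Hessian. Liu and Li (2007) obtain global convergence without that assumption by skipping updates, and return to the second order sufficient conditions for the local analysis. Rates of the kind implied by (1.5) are known under strong convexity or related conditions: see Rodomanov and Nesterov (2021), Rodomanov (2024), Jin, Jiang and Mokhtari (2024) and, for linear constraints, Jin and Yu (2027). Without convexity, convergence of the whole sequence is usually derived from a Łojasiewicz inequality, as in Absil, Mahony and Andrews (2005). Such an inequality gives linear convergence of a limited memory method in Mannel, Aggrawal and Modersitzki (2023).

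We know of no earlier result that derives convergence of the iterates, or a rate, for the BFGS method from bounds on the matrices alone, even when $m=0$. Some hypothesis is needed, because BFGS with Wolfe steps can fail on nonconvex functions (Dai (2002, 2013), Diao (2026)).

The proof builds on known tools. The trace estimate and the division into good and bad iterations come from Powell (1976) and Byrd and Nocedal (1989). The function $\operatorname{tr}(WH)-\log\det H$, and its decrease under (1.4) for a positive definite $W$, are in Rodomanov and Nesterov (2021). Our starting observation is that this decrease holds for every symmetric $W$, and that the function is bounded from below as soon as $H$ is bounded. This leads to a bound on the number of bad iterations, which keeps the iterates from leaving a nearly stationary point, however the merit function changes.

*Section 2* gives the hypotheses and recalls the algorithm. *Section 3* studies the two displacements, and *Section 4* the matrices. The convergence theorems are in *Section 5*.

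## 2. Hypotheses and notations

We keep the smoothness hypotheses of Gilbert (1987). The functions $f$ and $c$ are of class $C^3$, with derivatives of orders one to three bounded on $\omega$. There are matrix functions $A^-$, $Z^-$ and $Z$ of class $C^2$, bounded on $\omega$ together with their first two derivatives, such that

$$AA^-=I,\quad AZ^-=0,\quad ZZ^-=I,\quad ZA^-=0,\quad A^-A+Z^-Z=I.\tag{2.1}$$

Let $L(x,\lambda):=f(x)+\lambda^Tc(x)$ and

$$\lambda(y):=-A(y)^{-T}\nabla f(y),\qquad W(y):=Z(y)^{-T}\,\nabla^2_{xx}L(y,\lambda(y))\,Z(y)^- .$$

The functions $g$, $\lambda$ and $W$ are bounded and Lipschitz continuous, and $W(y)$ is symmetric. By (2.1),

$$\nabla_xL(y,\lambda(y))=Z(y)^Tg(y).\tag{2.2}$$

At a stationary point we write $\lambda_*:=\lambda(x_*)$ and $G_*:=W(x_*)$.

We denote by $|\cdot|$ the Euclidean and spectral norms, and set $|v|_H:=(v^THv)^{1/2}$. The norms $\|\cdot\|$ on $\mathbb R^m$ and $\mathbb R^{n-m}$ are arbitrary, and $\|\cdot\|_D$ is the dual norm. We write

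$$G_k:=H_k^{-1},\quad g_k:=g(y_k),\quad W_k:=W(y_k),\quad d_k:=-H_kg_k,\quad u_k:=|g_k|_{H_k},$$

so that $g_k^Td_k=-u_k^2$. The merit function at iteration $k$ is

$$\theta_k(x):=f(x)+\mu_k^Tc(x)+p_k\|c(x)\| .$$

The algorithm uses constants $\alpha,\beta\in(0,1)$, $0<\alpha_1<1/2$, $\alpha_1<\alpha_2<1$ and $a_1,a_2,a_3>1$. It also uses three functions:

- an interpolation function $J$, with $0<J(y,h)<h$;
- a continuous extrapolation function $E:\omega\to(0,\infty)$;
- a nondecreasing function $S$ on $(0,\infty)$, with $S(a)\ge a$ and $S(a)\to0$ as $a\to0$.

Gilbert imposes further conditions on $J$ and $S$, which we shall not need. His $\underline p_k$ is written $\pi_k$ here.

**Algorithm RSA.** Choose $x_0\in\omega$, a symmetric positive definite $H_0$, and $\pi_0>0$. Set $\mu_0:=\lambda(x_0)$ and $p_0:=S(\pi_0)$. For $k=0,1,\dots$:

1. *Transversal search.* Let $r_k:=-A(x_k)^-c(x_k)$ and $\Theta_k:=(\lambda(x_k)-\mu_k)^Tc(x_k)-p_k\|c(x_k)\|$. Take the largest $\rho_k\in\{1,\beta,\beta^2,\dots\}$ for which $y_k:=x_k+\rho_kr_k$ lies in $\omega$ and $\theta_k(y_k)\le\theta_k(x_k)+\alpha\rho_k\Theta_k$.

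2. *Longitudinal search.* Start from $l=0$, $\tau_k^0=0$, $y_k^0=y_k$ and $\tau=1$. At the trial point $z:=y_k^l+(\tau-\tau_k^l)Z(y_k^l)^-d_k$, consider the conditions
$$z\in\omega\quad\text{and}\quad\theta_k(z)\le\theta_k(y_k)-\alpha_1\tau u_k^2,\tag{2.3}$$
$$g(z)^Td_k\ge-\alpha_2u_k^2.\tag{2.4}$$
   - If (2.3) fails, set $\tau:=\tau_k^l+J(y_k^l,\tau-\tau_k^l)$ and try again.
   - If only (2.4) fails, create a *breakpoint*: set $l:=l+1$, $\tau_k^l:=\tau$, $y_k^l:=z$, $\tau:=\tau_k^l+E(z)$, and try again.
   - If both hold, set $x_{k+1}:=z$, $\tau_k:=\tau$ and $l_k:=l$.

3. *Update.* Apply (1.4) with $\delta_k:=\tau_kd_k$ and $\gamma_k:=g(x_{k+1})-g_k$.

4. *Residual.* Set $\epsilon_k:=\|g_k\|+\|c(x_{k+1})\|$ and $\epsilon_k^0:=\min_{i\le k}\epsilon_i$. If $k=0$, set $\epsilon':=\epsilon_0$ and $\epsilon'':=\epsilon_0$.

5. If $\epsilon_k^0\le\epsilon'/a_1$ and $(l_k,\tau_k)\ne(0,1)$, set $\epsilon':=\epsilon_k^0$ and $\pi_{k+1}:=\pi_k/a_2$. Otherwise set $\pi_{k+1}:=\pi_k$.

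6. If $\epsilon_k^0\le\epsilon''/a_3$, make a *reset*: $\epsilon'':=\epsilon_k^0$, $\mu_{k+1}:=\lambda(x_{k+1})$ and $p_{k+1}:=S(\pi_{k+1})$. Otherwise set $\mu_{k+1}:=\mu_k$ and $p_{k+1}:=\max\{p_k,\ S(\|\lambda(x_{k+1})-\mu_k\|_D+\pi_{k+1})\}$.

When $g_k=0$, statements 2 and 3 are replaced by $x_{k+1}=y_k$, $(l_k,\tau_k)=(0,1)$, $\delta_k=\gamma_k=0$ and $H_{k+1}=H_k$.

By a *run* we mean an infinite execution in which every search terminates (on this point see Gilbert (1987, Theorem 3.3)) and every $\epsilon_k$ is positive. If $\epsilon_k=0$, a stationary point has been reached. Since $\lambda$ is bounded, so are $(\mu_k)$ and $(p_k)$, and by construction

$$p_k\ge\|\lambda(x_k)-\mu_k\|_D+\pi_k.\tag{2.5}$$

A run is called *confined* if

$$\inf_kf(x_k)>-\infty,\quad\sup_k\|c(x_k)\|<\infty,\quad\inf_k\operatorname{dist}(x_k,\omega^c)>0,\quad\sup_{k,l}E(y_k^l)<\infty.\tag{2.6}$$

This is the case if the search paths stay in a compact subset of $\omega$. When $E$ is bounded, it is enough that the iterates $x_k$ do so.

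The letter $C$ denotes positive constants that may depend on the run but not on $k$, and $O(\cdot)$ has the same uniformity. Finally, we set

$$w_k:=\rho_k\|c(x_k)\|,\qquad e_k:=|g_k|+\|c(x_k)\| .$$

## 3. The two displacements

In this section the run is confined, and nothing is assumed on the matrices. We begin with the transversal displacement.

**Lemma 3.1.** *We have $|y_k-x_k|\le Cw_k$ and*

$$\|c(y_k)\|\le\|c(x_k)\|-w_k+Cw_k^2,\qquad\theta_k(y_k)\le\theta_k(x_k)-\alpha\pi_kw_k.\tag{3.1}$$

*Moreover, either $\rho_k=1$ or $w_k\ge\pi_k/C$.*

**Proof.** For $0<\rho\le1$ with $x_k+\rho r_k\in\omega$, Taylor's theorem gives

$$c(x_k+\rho r_k)=(1-\rho)c(x_k)+O(\rho^2\|c(x_k)\|^2),$$
$$\theta_k(x_k+\rho r_k)\le\theta_k(x_k)+\rho\Theta_k+C\rho^2\|c(x_k)\|^2 .$$

By (2.5), $\Theta_k\le-\pi_k\|c(x_k)\|$, and (3.1) follows. Since $\pi_k\le\pi_0$ and $x_k$ stays away from $\omega^c$, every $\rho$ with $\rho\|c(x_k)\|\le\pi_k/C$ is acceptable, if $C$ is large enough. When $\rho_k<1$, the value $\rho_k/\beta$ was rejected, which gives the last claim. □

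For the longitudinal displacement, consider a polygonal path in $\omega$ that starts at $y=y_k$. Suppose that its $i$-th piece is $h_iZ(y^i)^-d$, where $y^i$ is the origin of that piece, $d=d_k$ and $h_i>0$. Let $z$ be its end point and $\sigma:=\sum h_i$. Define

$$\varphi(\cdot):=(\mu_k-\lambda(y))^T(\cdot)+p_k\|\cdot\|,\qquad v:=\tfrac12c''(y)\big(Z(y)^-d,Z(y)^-d\big),$$
$$\chi(\xi):=\varphi(c(y)+\xi v)-\varphi(c(y)).$$

The function $\chi$ is convex and $\chi(0)=0$.

**Lemma 3.2.** *For such a path,*

$$|z-y|\le C\sigma|d|,\qquad\|c(z)-c(y)\|\le C\sigma^2|d|^2,\tag{3.2}$$
$$g(z)=g_k+\sigma W_kd+O\big((|g_k|+\sigma|d|)\,\sigma|d|\big),\tag{3.3}$$
$$\theta_k(z)-\theta_k(y)=-\sigma u_k^2+\tfrac{\sigma^2}2d^TW_kd+\chi\Big(\sum h_i^2\Big)+O\big((|g_k|+\sigma|d|)\,\sigma^2|d|^2\big).\tag{3.4}$$

**Proof.** As $Z^-$ is bounded and Lipschitz continuous, $|z-y|\le C\sigma|d|$ and $z-y=\sigma Z(y)^-d+O(\sigma^2|d|^2)$. Each piece lies in the kernel of $A$ at its origin. It therefore changes $c$ by $O(h_i^2|d|^2)$, and more precisely by $h_i^2v+O(h_i^2\sigma|d|^3)$. This proves (3.2).

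For any fixed $\lambda$ we have $g=Z^{-T}\nabla_xL(\cdot,\lambda)$. Differentiating at $y$ with $\lambda=\lambda(y)$ and using (2.2) gives $g'(y)Z(y)^-=W_k+O(|g_k|)$. Hence (3.3).

Finally, $\theta_k=L(\cdot,\lambda(y))+\varphi\circ c$. Expand the first term to second order, using (2.2). In the second, use the expansion of $c$ and the uniform Lipschitz continuity of $\varphi$. This gives (3.4). □

We record two consequences. By (3.1) and (3.2),

$$\|c(x_{k+1})\|\le\|c(x_k)\|-w_k+C(w_k^2+|\delta_k|^2).\tag{3.5}$$

Next, let $g_k\neq0$. The origin $y_k^{l_k}$ of the last piece violates (2.4), also when $l_k=0$, so $g(y_k^{l_k})^Td_k<0$. This piece has $h\le\max\{1,\sup_{k,l}E(y_k^l)\}$. Hence $g(x_{k+1})^Td_k\le C|d_k|^2$, and with (2.4),

$$(1-\alpha_2)u_k^2\le\gamma_k^Td_k\le u_k^2+C|d_k|^2.\tag{3.6}$$

The unit step-size may be rejected even when $H_k$ is accurate, because $\theta_k$ may be far from the Lagrangian. The next result shows that the accepted step-size is then still well inside $(0,2)$. Put

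$$q_k:=\gamma_k^T\delta_k,\qquad s_k:=\frac{q_k}{\delta_k^TG_k\delta_k}=\frac{\gamma_k^Td_k}{\tau_ku_k^2},$$

and fix $\zeta_0$ with $\max\{\alpha_2,\,1-\alpha_2,\,1-2\alpha_1\}<\zeta_0<1$.

**Proposition 3.3.** *For every $M>0$ there is $\eta>0$ with the following property. If $g_k\ne0$, $|d_k|^2\le Mu_k^2$, $|s_k-1|\le\eta$ and $e_k\le\eta$, then $|1-\tau_k|\le\zeta_0$. If also $p_k\le\eta$, then $(l_k,\tau_k)=(0,1)$.*

**Proof.** Here $o(1)$ denotes quantities that tend to zero with $\eta$, uniformly in $k$. From $u_k^2\le|g_k||d_k|$ we get $|d_k|\le M|g_k|=o(1)$. So the first trial point lies in $\omega$. By (3.6), $\tau_ks_k$ is bounded, hence so is $\tau_k$.

Taking $z=x_{k+1}$ in (3.3) gives $d_k^TW_kd_k=(1+o(1))u_k^2$. Therefore, at the first trial point, at $y_k^{l_k}$ and at $x_{k+1}$,

$$g(z)^Td_k=(\sigma-1+o(1))u_k^2,\tag{3.7}$$
$$\theta_k(z)-\theta_k(y_k)=\big(\tfrac{\sigma^2}2-\sigma+o(1)\big)u_k^2+\chi\Big(\sum h_i^2\Big).\tag{3.8}$$

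By (3.7), the first trial point satisfies (2.4). If it also satisfies (2.3), then $(l_k,\tau_k)=(0,1)$. Otherwise (3.8) gives

$$\chi(1)>(\tfrac12-\alpha_1-o(1))u_k^2>0,\tag{3.9}$$

and by convexity $\chi$ is positive on $[1,\infty)$.

Since (2.4) holds at $x_{k+1}$ and fails at $y_k^{l_k}$, (3.7) yields

$$\tau_k\ge1-\alpha_2-o(1),\qquad\tau_k^{l_k}\le1-\alpha_2+o(1).$$

If the last piece has $h<1$, then $\tau_k\le2-\alpha_2+o(1)$. If it has $h\ge1$, then $\chi(\sum h_i^2)>0$, and (2.3) with (3.8) gives $\tau_k\le2-2\alpha_1+o(1)$. In both cases $|1-\tau_k|\le\zeta_0$ for small $\eta$.

By (2.5), $\varphi$ has Lipschitz constant at most $2p_k+Cw_k$. If $p_k\le\eta$, this gives $\chi(1)=o(1)u_k^2$, which excludes (3.9). □

**Lemma 3.4.** *If $(x_k)$ converges to a stationary point $x_*\in\omega$, then $\mu_k\to\lambda_*$ and one of the following holds:*

*(a) $l_k=0$ and $\tau_k=\rho_k=1$ for large $k$;*

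*(b) $p_k\to0$.*

**Proof.** We have $y_k\to x_*$, so the positive numbers $\epsilon_k$ tend to zero. Hence there are infinitely many resets, and $\mu_k\to\lambda_*$.

Suppose that $\pi_k$ is eventually constant. Then $\rho_k=1$ for large $k$, by Lemma 3.1. The first condition of statement 5 holds for large $k$, so the second must fail. This is (a).

Otherwise $\pi_k\to0$. Now $p_k$ is the maximum of $S(\|\lambda(x_i)-\mu_i\|_D+\pi_i)$ over the indices $i\le k$ that follow the last reset. Hence (b). □

## 4. The matrices

We measure the quality of $H_k$ along the step by

$$b_k:=\frac{\gamma_k^TH_k\gamma_k}{q_k},\qquad D_k:=b_k-1-\log s_k,$$

with $D_k:=0$ if $g_k=0$. The Cauchy–Schwarz inequality gives $b_k\ge s_k$. Therefore

$$D_k=(b_k-s_k)+(s_k-1-\log s_k)\ge0,\qquad1/s_k\le e^{1+D_k}.$$

Since $|\gamma_k-G_k\delta_k|_{H_k}^2=\big(s_k(b_k-s_k)+(s_k-1)^2\big)|\delta_k|_{G_k}^2$, there is an absolute constant $C$ such that

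$$D_k\le1\ \Longrightarrow\ |s_k-1|+|b_k-1|+\frac{|\gamma_k-G_k\delta_k|_{H_k}}{|\delta_k|_{G_k}}\le C\sqrt{D_k}.\tag{4.1}$$

In the rest of this section, the run is confined and $|H_k|\le M$ for all $k$. No bound on $G_k$ is assumed. In proofs that concern one iteration, we drop the index $k$ and write $+$ for $k+1$.

**Lemma 4.1.** *For all $k$,*

$$|\gamma_k|\le C|\delta_k|,\qquad|\delta_k|^2\le Mq_k,\qquad q_k\le C\tau_ku_k^2,\qquad\tau_k\ge1/C,\tag{4.2}$$
$$|\delta_k|\le C|g_k|,\qquad|\delta_k|\le Ce^{D_k}u_k,\tag{4.3}$$
$$u_{k+1}\le u_k+C(|\delta_k|+w_{k+1}),\qquad|g_{k+1}|\le|g_k|+C(|\delta_k|+w_{k+1}),\tag{4.4}$$
$$e_{k+1}\le C\min\{e_k,\epsilon_k\},\tag{4.5}$$
$$\operatorname{tr}G_k+\sum_{i<k,\ g_i\ne0}\frac{|g_i|^2}{u_i^2}\le C(k+1).\tag{4.6}$$

*Moreover, there are $\eta_0,\zeta\in(0,1)$ such that*

$$D_k\le\eta_0\ \text{ and }\ e_k\le\eta_0\ \Longrightarrow\ u_{k+1}\le\zeta u_k+Cw_{k+1}.\tag{4.7}$$

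**Proof.** The one-step estimates are immediate when $g=0$, so let $g\ne0$. By (3.2), $|\gamma|\le C|\delta|$. As $\delta=H_+\gamma$, we have $|\delta|^2\le M\gamma^TH_+\gamma=Mq$. Since $|d|^2\le Mu^2$, (3.6) gives $q\le C\tau u^2$ and

$$(1-\alpha_2)u^2\le C\tau|d|^2\le C\tau u^2 .$$

This is (4.2). Next, $|\delta|^2\le C\tau u^2=-Cg^T\delta$, and $\tau=q/(s\tau u^2)\le Ce^D$. Hence (4.3).

By (1.4),

$$|\gamma|_{H_+}^2=q,\qquad|g|_{H_+}^2=\Big|g-\frac{g^T\delta}q\gamma\Big|_H^2+\frac{(g^T\delta)^2}q,$$

and $|g^T\delta|\le q/(1-\alpha_2)$ by (3.6). So $|g(x_+)|_{H_+}\le u+C|\delta|$. Passing from $x_+$ to $y_+$ adds at most $Cw_+$. This proves the first part of (4.4), and the second is the Lipschitz continuity of $g$. Then (4.5) follows from (4.3), from $w_+\le\|c(x_+)\|$ and from the Lipschitz continuity of $c$.

The direct form of (1.4) is

$$G_+=G-\frac{gg^T}{u^2}+\frac{\gamma\gamma^T}q.\tag{4.8}$$

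Since $|\gamma|^2/q\le C$, taking traces gives (4.6).

For (4.7), write

$$g(x_+)=(1-\tau)g+(\gamma-G\delta).\tag{4.9}$$

For small $\eta_0$, Proposition 3.3 and (4.1) give $|g(x_+)|_H\le(\zeta_0+C\sqrt D)u$. We also have $H_+\le(1+C\sqrt D)H$. To see this, change variables so that $H=I$, and scale $\gamma$ and $\delta$ by a common factor so that $|\delta|=1$. Then $|\gamma-\delta|\le C\sqrt D$ by (4.1), and (1.4) is a smooth expression equal to $I$ when $\gamma=\delta$. Thus $|g(x_+)|_{H_+}\le\zeta u$ for some $\zeta<1$, if $\eta_0$ is small enough. □

We call iteration $k$ *good* if $D_k\le\eta_0$, and *bad* otherwise. To count bad iterations we use, for $0\le t\le1/2$,

$$\Psi_k(t):=\operatorname{tr}(W_kH_k)-\log\det(H_k+tI).$$

A positive $t$ makes this function insensitive to very small eigenvalues of $H_k$. From $|H_k|\le M$ and (4.6),

$$\Psi_k(t)\ge-C,\qquad\Psi_k(0)\le C\log(k+2),\qquad\Psi_k(t)\le C\log(1/t)\quad(t>0).\tag{4.10}$$

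Define

$$s_k(t):=\frac{q_k}{\delta_k^T(H_k+tI)^{-1}\delta_k},\qquad D_k(t):=b_k-1-\log s_k(t),$$

with $D_k(t):=0$ if $g_k=0$.

**Lemma 4.2.** *With constants independent of $t$,*

$$\Psi_{k+1}(0)\le\Psi_k(0)-\tfrac12D_k+C(|g_k|^2+|\delta_k|+w_{k+1}),\tag{4.11}$$
$$\Psi_{k+1}(t)\le\Psi_k(t)-D_k(t)+Ce_k.\tag{4.12}$$

*Moreover $D_k(t)\ge-Ct$, and $s_k(t)\le s_k+Ct|g_k|^2/|\delta_k|^2$ if $g_k\ne0$.*

**Proof.** Replacing $W$ by $W_+$ changes $\operatorname{tr}(WH_+)$ by at most $C(|\delta|+w_+)$, which is at most $Ce_k$. This settles the case $g=0$, so let $g\neq0$.

Put $\varrho:=\gamma-W\delta$. By (3.3) and (4.3), $|\varrho|\le C|g||\delta|$. Formula (1.4) reads

$$H_+-H=\frac{(1+b)\delta\delta^T-\delta\gamma^TH-H\gamma\delta^T}q .$$

Using only the symmetry of $W$, we obtain

$$\operatorname{tr}\big(W(H_+-H)\big)=1-b+\frac{2\varrho^T(H\gamma-\delta)+(1-b)\varrho^T\delta}q.\tag{4.13}$$

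By (4.2), $b\le C$ and the last term is $O(|g|)$. If $D\le1$, then $|\delta|_G^2=q/s\le C|\delta|^2$, and (4.1) shows that this term is $O(|g|\sqrt D)$. In all cases it is at most $\frac12D+C|g|^2$. Since $\det H_+=\det H/s$, (4.11) follows.

By (4.8), $G_+\ge G-gg^T/u^2$. As $g=-G\delta/\tau$,

$$\frac{\det(I+tG_+)}{\det(I+tG)}\ge1-\frac{t\,g^T(I+tG)^{-1}g}{u^2}=\frac{\delta^T(H+tI)^{-1}\delta}{\delta^TG\delta}=\frac s{s(t)} .$$

Hence $\det(H_++tI)\ge\det(H+tI)/s(t)$. Together with (4.13), this gives (4.12).

Finally, $\delta^T(H+tI)^{-1}\delta\ge(a^T\delta)^2/a^T(H+tI)a$ for every vector $a\ne0$. Taking $a=\gamma$ gives $s(t)\le b+Ct$, so $D(t)\ge-Ct$. Taking $a=g$ and using (4.2) gives

$$s(t)\le s+\frac{tq|g|^2}{(\tau u^2)^2}\le s+\frac{Ct|g|^2}{|\delta|^2}.\qquad\square$$

One bad iteration may multiply $|g_k|$ by a constant. This suggests a growth factor $\exp(C\sum D_k)$, which would be too large for our purpose. In fact the constant in the exponent can be made arbitrarily small.

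**Proposition 4.3.** *For every $\kappa>0$ there are $\eta_\kappa,C_\kappa>0$ such that, if $e_k\le\eta_\kappa$ for $i\le k\le j$, then*

$$|g_{j+1}|\le C_\kappa\exp\Big(\kappa\sum_{k=i}^jD_k\Big)\Big(|g_i|+\sum_{k=i+1}^{j+1}w_k\Big).$$

**Proof.** Let $N$ be a large integer, chosen at the end, and let $\eta_\kappa:=\min\{\eta_0,1/N\}$. Constants that depend on $N$ are written $C_N$. A *block* is a set of indices $i'\le k<j'$ contained in $[i,j]$, with $j'-i'\le N$. We write $w$ for the sum of the $w_{k+1}$ over the block.

*Step 1: growth in one block is polynomial in $N$.* Take $t=N^{-3}$. By (4.10) and (4.12), the sum of the $D_k(t)$ over a block is at most $C\log N$. Each term is at least $-CN^{-3}$.

Call an iteration *large* if it is bad and $|\delta_k|\ge|g_k|/N$. Then $s_k(t)\le s_k+C/N$. If $s_k\ge e^{-3}$, this gives $D_k(t)\ge D_k-C/N$. If $s_k<e^{-3}$, it gives $D_k(t)\ge-1-\log(e^{-3}+C/N)$. So $D_k(t)\ge\eta_0/2$ for $N$ large, and a block contains at most $C\log N$ large iterations.

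Let $Y_k:=|g_k|+Ku_k$, with $K$ a sufficiently large constant independent of $N$. We use (4.3), (4.4) and (4.7). Up to an additive term $Cw_{k+1}$:

- a good iteration does not increase $Y_k$;
- a bad iteration that is not large multiplies it by at most $1+C/N$;
- a large iteration multiplies it by at most $C$.

Since $u_k\le\sqrt M|g_k|$, we obtain

$$|g_{j'}|\le P\,(|g_{i'}|+w),\qquad P:=N^{C}.\tag{4.14}$$

*Step 2: blocks with a small sum of $D_k$.* By (4.3), (4.4) and (4.7), there is $C_1\ge1$ such that, for good and bad iterations alike,

$$u_{k+1}\le\zeta e^{C_1D_k}u_k+Cw_{k+1}.$$

Let $\vartheta:=\zeta^{N/4}$. Call a block *cheap* if it has $N$ iterations and $\exp(C_1\sum D_k)\le1/\vartheta$. In a cheap block, the last recursion and (4.3) give

$$u_{j'}\le\vartheta^3u_{i'}+C_Nw,\qquad|\delta_k|\le C\vartheta^{-1}u_{i'}+C_Nw .$$

Hence, by (4.4),

$$|g_{j'}|\le|g_{i'}|+CN\vartheta^{-1}u_{i'}+C_Nw.\tag{4.15}$$

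Define

$$X_k:=|g_k|+\min\{\vartheta^{-2}u_k,\ 2P|g_k|\}.$$

For a cheap block, $X_{j'}\le|g_{j'}|+\vartheta u_{i'}+C_Nw$. Take $N$ so large that $CN\vartheta^{-1}+\vartheta\le\vartheta^{-2}$ and $\vartheta\sqrt M\le P$. Bounding $|g_{j'}|$ once by (4.15) and once by (4.14), and taking the smaller result, we get

$$X_{j'}\le X_{i'}+C_Nw .$$

For any block, (4.14) gives $X_{j'}\le3P^2(X_{i'}+w)$.

*Step 3.* Split $[i,j]$ into blocks of $N$ iterations, the last one possibly shorter. At most $1+(C/N)\sum D_k$ of them are not cheap. Therefore

$$|g_{j+1}|\le X_{j+1}\le(3P^2)^{1+(C/N)\sum D_k}\Big(3P|g_i|+C_N\sum_{k=i+1}^{j+1}w_k\Big).$$

Since $\log P=O(\log N)$, we can choose $N$ so that $(C/N)\log(3P^2)\le\kappa$. □

## 5. Convergence of the algorithm

We first show that small residuals are reached in a polynomial number of iterations. This already gives Gilbert's lower limit for confined runs, without a bound on $(G_k)$.

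**Lemma 5.1.** *Suppose that the run is confined and $(H_k)$ is bounded. Let $\nu:=\max\{1,\log a_2/\log a_1\}$. For $0<\epsilon\le1/2$, there is an index $k\le C\epsilon^{-2\nu}\log(1/\epsilon)$ with $\epsilon_k\le\epsilon$.*

**Proof.** Suppose that $\epsilon_k>\epsilon$ for all $k<K$, where $K\geq1$. During these iterations, $\pi_k$ is reduced at most $\log(\epsilon_0/\epsilon)/\log a_1$ times. So $\pi_k\ge\epsilon^\nu/C$ for $k\le K$.

Likewise there are at most $C\log(1/\epsilon)$ resets. Between two resets, $\mu_k$ is constant and $p_k$ is nondecreasing. Both sequences are bounded, so their total variation up to index $K$ is at most $C\log(1/\epsilon)$. By (2.6), the same bound holds for $\sum_{k<K}|\theta_{k+1}(x_{k+1})-\theta_k(x_{k+1})|$, and $\theta_K(x_{K+1})\ge-C$.

Adding the decreases (2.3) and (3.1), and using $\tau_k\ge1/C$, we find

$$\sum_{k\le K}(u_k^2+\pi_kw_k)\le C\log(1/\epsilon).\tag{5.1}$$

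By (4.6) and the Cauchy–Schwarz inequality, $\sum_{k<K}|g_k|\le C(K\log(1/\epsilon))^{1/2}$. This bounds the number of $k<K$ with $\|g_k\|>\epsilon/2$.

For any other $k<K$, we have $\|c(x_{k+1})\|>\epsilon/2$. Lemma 3.1 then gives $\pi_{k+1}w_{k+1}\ge\epsilon^{2\nu}/C$, and (5.1) bounds the number of such indices. Altogether,

$$K\le C\epsilon^{-1}(K\log(1/\epsilon))^{1/2}+C\epsilon^{-2\nu}\log(1/\epsilon),$$

and the result follows. □

We come to the main result.

**Theorem 5.2.** *Under the hypotheses of Section 2, consider a confined run of algorithm RSA for which $(H_k)$ is bounded. Suppose either that $(H_k^{-1})$ is bounded or that $a_2\le a_1^2$. Then:*

*(i) the whole sequence $(x_k)$ converges to a stationary point $x_*\in\omega$;*

*(ii) $(H_k^{-1})$ is bounded;*

*(iii) $l_k=0$ and $\tau_k=\rho_k=1$ for large $k$;*

*(iv) the Dennis–Moré condition $(G_k-G_*)\delta_k=o(|\delta_k|)$ holds;*

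*(v) the convergence is Q-superlinear; more precisely, (1.5) holds, and $|x_k-x_*|\le(C/k)^{k/2}$ for $k\ge1$.*

**Remarks.** With $(H_k^{-1})$ bounded, the hypotheses on the matrices are those of Gilbert (1987, Theorem 4.3), and the parameters are unrestricted. Condition (2.6) plays the role of excluding the other alternatives of that theorem. It is slightly stronger than their exclusion, since it also bounds $c(x_k)$ and the extrapolation lengths. Statements (i) and (iv) are hypotheses in his Theorem 4.4, and its second order condition is not needed here.

**Proof of Theorem 5.2.** For small $\epsilon>0$, let $k(\epsilon)$ be one plus the first index $k$ with $\epsilon_k\le\epsilon$. It exists by Lemma 5.1, and $e_{k(\epsilon)}\le C\epsilon$ by (4.5). Since every $\epsilon_k$ is positive, $k(\epsilon)\to\infty$ as $\epsilon\to0$. The constants below do not depend on $\epsilon$.

*Step 1: the residual stays small until its record is halved.* Put $i:=k(\epsilon)$ and $R:=\epsilon^{11/12}$. We show by induction that, for small $\epsilon$,

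$$e_k\le R\qquad\text{for }k(\epsilon)\le k\le k(\epsilon/2).\tag{5.2}$$

This holds for $k=i$. Suppose that it holds for $i\le k\le j$, where $j<k(\epsilon/2)$. Set

$$D:=\sum_{k=i}^jD_k,\qquad U:=\sum_{k=i}^j(u_k+|\delta_k|),\qquad\Gamma:=\sum_{k=i}^j|g_k|^2,\qquad T:=\sum_{k=i}^{j+1}w_k .$$

Sum (3.5), using $w_k\le R$ and $|\delta_k|\le CR$ for $k\le j$. Since $w_{j+1}\le\|c(x_{j+1})\|$, this gives

$$T+\|c(x_{j+1})\|\le C(\epsilon+RU).\tag{5.3}$$

There are at most $D/\eta_0$ bad iterations in $[i,j]$. At each of them, $|\delta_k|$ and $u_{k+1}$ are at most $CR$. At a good one, (4.7) holds and $|\delta_k|\le Cu_k$. Summing gives $U\le C(R+RD+T)$. With (5.3), for small $\epsilon$,

$$U\le CR(1+D).\tag{5.4}$$

We next bound $\Gamma$. If $(G_k)$ is bounded, then $|g_k|\le Cu_k$ and $\Gamma\le CRU$. If $a_2\le a_1^2$, then $j+1\le C\epsilon^{-5}$ by Lemma 5.1. Hölder's inequality and (4.6) then give

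$$\Gamma\le R^{4/3}\sum_{i\le k\le j,\ g_k\ne0}\Big(\frac{|g_k|^2}{u_k^2}\Big)^{1/3}u_k^{2/3}\le CR^{4/3}\epsilon^{-5/3}U^{2/3}.$$

In both cases, by (5.4),

$$\Gamma\le C\epsilon^{1/6}(1+D).\tag{5.5}$$

By (4.10) and Lemma 5.1, $\Psi_i(0)\le C\log(1/\epsilon)$. Summing (4.11) and using (5.3)–(5.5), we obtain

$$\tfrac12D\le C\log(1/\epsilon)+C\epsilon^{1/6}(1+D).$$

Hence, for small $\epsilon$,

$$D\le C_2\log(1/\epsilon),\tag{5.6}$$

with $C_2$ independent of $\epsilon$ and $j$. Now (5.3) and (5.4) give $T+\|c(x_{j+1})\|\le C\epsilon$.

Apply Proposition 4.3 with $\kappa=1/(24C_2)$, which is allowed once $R\le\eta_\kappa$. It gives $|g_{j+1}|\le C\epsilon^{23/24}$. So $e_{j+1}\le R$ for small $\epsilon$, and (5.2) is proved.

*Step 2: proof of (i) and (ii).* By (5.3)–(5.6),

$$\sum_{k(\epsilon)\le k<k(\epsilon/2)}(|\delta_k|+w_k+|g_k|^2)\le C\epsilon^{1/6}\log(1/\epsilon).$$

Let $\epsilon$ run through the small powers of $1/2$. We obtain

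$$\sum_k(|\delta_k|+w_k+|g_k|^2)<\infty,$$

and $e_k\to0$ by (5.2). Since $|x_{k+1}-x_k|\le C(w_k+|\delta_k|)$, the sequences $(x_k)$ and $(y_k)$ converge to a common limit $x_*$. It lies in $\omega$ by (2.6), and it satisfies (1.2).

By (4.10) and (4.11), $\Psi_k(0)$ is bounded and

$$\sum_kD_k<\infty.\tag{5.7}$$

So $\det H_k$ is bounded away from zero. As $(H_k)$ is bounded, this proves (ii).

*Step 3: proof of (iii) and (iv).* By (5.7) and (4.1), $s_k\to1$ along the iterations with $g_k\neq0$. Suppose that case (b) of Lemma 3.4 holds. Then Proposition 3.3 gives $(l_k,\tau_k)=(0,1)$ for large $k$. So $\pi_k$ is eventually constant, which contradicts $\pi_k\le p_k\to0$. Hence case (a) holds, and this is (iii).

By (4.1) and (ii), for large $k$,

$$|\gamma_k-G_k\delta_k|\le C\sqrt{D_k}\,|\delta_k|.\tag{5.8}$$

By (3.3), $\gamma_k=G_*\delta_k+o(|\delta_k|)$. This proves (iv).

*Step 4: proof of (v).* Let $\hat e_k:=|g(x_k)|+\|c(x_k)\|$. This number is positive because $\epsilon_k>0$, and $w_k+|\delta_k|\le C\hat e_k$. For large $k$ the step-sizes are one, so (3.5), (4.9) and (5.8) give

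$$\hat e_{k+1}\le C(\sqrt{D_k}+\hat e_k)\,\hat e_k .$$

Thus $\hat e_{k+1}/\hat e_k\to0$, and by (5.7) these ratios are square summable. Moreover,

$$|x_k-x_*|\le C\sum_{j\ge k}\hat e_j\le C\hat e_k,\qquad\hat e_k\le C|x_k-x_*|,$$

the last inequality by Lipschitz continuity. This proves (1.5). The bound $(C/k)^{k/2}$ follows by applying the arithmetic-geometric mean inequality to the first $k$ terms of (1.5). □

Without constraints, the argument applies to the usual BFGS method.

**Corollary 5.3.** *Let $f\in C^3(\mathbb R^n)$. Let $(x_k,H_k)$ be generated by the BFGS method, with $g_k=\nabla f(x_k)\neq0$ and step-sizes satisfying the strong Wolfe conditions*

$$f(x_{k+1})\le f(x_k)+\alpha_1\tau_kg_k^Td_k,\qquad|g_{k+1}^Td_k|\le\alpha_2|g_k^Td_k|,$$

*where $0<\alpha_1<1/2$ and $\alpha_1<\alpha_2<1$. Suppose that $\tau_k=1$ whenever this value satisfies them. If $(x_k)$ and $(H_k)$ are bounded, then $(H_k^{-1})$ is bounded, $\tau_k=1$ for large $k$, and $(x_k)$ converges to a stationary point with the rate (1.5).*

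**Proof.** Take $m=0$, $Z^-=I$ and a large ball for $\omega$. Then $w_k=0$ and $\theta_k=f$, the parameters $a_i$ play no role, and Lemma 5.1 holds with $\nu=1$.

The particular form of the longitudinal search was used only for (3.6) and Proposition 3.3. Here (3.6) follows from the strong Wolfe conditions. In Proposition 3.3 we have $\chi=0$, so (3.7) and (3.8) show that the unit step-size is accepted. The rest of the proof is unchanged. □

We now turn to the converse. In the classical situation, the bounds on the matrices need not be assumed.

**Theorem 5.4.** *Under the hypotheses of Section 2, consider a run of algorithm RSA with arbitrary parameters and any positive definite $H_0$. Suppose that $(x_k)$ converges to a stationary point $x_*\in\omega$ with $G_*$ positive definite, and that $\delta_k\to0$. Then $(H_k)$ and $(H_k^{-1})$ are bounded, and all the conclusions of Theorem 5.2 hold.*

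**Remark.** The condition $\delta_k\to0$ follows from the convergence of $(x_k)$ if $Z$ is constant, as it is when the variables are partitioned into dependent and independent ones. Indeed, then $\delta_k=Z(x_{k+1}-y_k)$.

**Proof of Theorem 5.4.** The search paths shrink to $x_*$, so the run is confined and Section 3 applies. We replace $Z^-$ by $Z^-G_*^{-1/2}$, and transform $Z$, $H_k$ and the norm of $g$ accordingly. This does not change the iterates, and gives $G_*=I$. Below, $k$ is large.

*Step 1: reference matrices.* Consider first case (b) of Lemma 3.4. The Lipschitz constant of $\varphi$ tends to zero, so (3.4) gives

$$\theta_k(x_{k+1})-\theta_k(y_k)=g_k^T\delta_k+\big(\tfrac12+o(1)\big)|\delta_k|^2 .$$

With (2.3), this yields $-g_k^T\delta_k\ge|\delta_k|^2/3$. Using (2.3), (3.2), $\mu_k\to\lambda_*$ and $p_k\to0$, we get

$$L(x_{k+1},\lambda_*)\le L(y_k,\lambda_*)-\tfrac{\alpha_1}4|\delta_k|^2 .$$

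Also $L(y_k,\lambda_*)=L(x_k,\lambda_*)+o(w_k)$, since $\nabla_xL(x_*,\lambda_*)=0$. By (3.5), for a small fixed $a>0$, the convergent sequence $L(x_k,\lambda_*)+a\|c(x_k)\|$ decreases by at least $(w_k+|\delta_k|^2)/C$ at iteration $k$. Hence, in case (b),

$$\sum_k(w_k+|\delta_k|^2)<\infty.\tag{5.9}$$

The map $x\mapsto(g(x),c(x))$ has a nonsingular Jacobian at $x_*$, because $g'(x_*)Z(x_*)^-=G_*$. It is therefore a local diffeomorphism. In case (b), let $\hat y_k$ be the point near $x_*$ with $g(\hat y_k)=0$ and $c(\hat y_k)=c(y_k)$. In case (a), let $\hat y_k:=x_*$, and note that then $\|c(y_k)\|\le\|c(x_k)\|=w_k$. In both cases $|\hat y_k-y_k|\le C(|g_k|+w_k)$.

Put $Q_k:=W(\hat y_k)$ and $v_k:=|g_k|+w_k+|\delta_k|$. Then $Q_k\to I$ and $v_k\to0$. By (3.2), (3.3) and (5.9),

$$\sum_k|Q_{k+1}-Q_k|<\infty,\qquad\gamma_k=Q_k\delta_k+O(v_k|\delta_k|).\tag{5.10}$$

*Step 2: a bounded potential.* We use the function of Byrd and Nocedal (1989),

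$$\psi(G,Q):=\operatorname{tr}(Q^{-1}G)-\log\det(Q^{-1}G).$$

It satisfies $\psi\ge1$ and $\operatorname{tr}(Q^{-1}G)\le2\psi$. Hence

$$\psi(G,Q_{k+1})\le(1+C|Q_{k+1}-Q_k|)\,\psi(G,Q_k).\tag{5.11}$$

By (4.8) and (5.10),

$$\psi(G_{k+1},Q_k)\le\psi(G_k,Q_k)-\Delta_k+Cv_k,$$

where

$$\Delta_k:=\frac{\delta_k^TG_kQ_k^{-1}G_k\delta_k}{\delta_k^TG_k\delta_k}-1-\log\frac{\delta_k^TG_k\delta_k}{\delta_k^TQ_k\delta_k},$$

and $\Delta_k:=0$ if $g_k=0$. This is the quantity $D_k$ with $(H_k,\gamma_k)$ replaced by $(Q_k^{-1},G_k\delta_k)$. So $\Delta_k\ge0$, and if $\Delta_k\le1$, the algebraic estimate (4.1) gives $|g_k+Q_kd_k|\le C\sqrt{\Delta_k}\,|d_k|$.

Fix a small $\eta_1>0$ and suppose that $\Delta_k\le\eta_1$. If $g_k\neq0$, then $d_k$ is close to $-g_k$ in relative terms. So $|d_k|^2\le2u_k^2$, and $s_k$ is close to one by (5.10). Proposition 3.3 gives $|1-\tau_k|\le\zeta_0$. Hence

$$|\delta_k|\le C|g_k|,\qquad|g(x_{k+1})|\le\tfrac12(1+\zeta_0)|g_k| ,$$

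and these inequalities are trivial if $g_k=0$.

Let $V_k:=|g(x_k)|+K\|c(x_k)\|$, with $K$ large. From $|g_k|\le|g(x_k)|+Cw_k$ and (3.5), we get $V_{k+1}\le V_k-v_k/C$. Thus, for a large constant $K'$,

$$\psi(G_{k+1},Q_k)+K'V_{k+1}\le\psi(G_k,Q_k)+K'V_k .$$

If $\Delta_k>\eta_1$, the same inequality holds for large $k$, because $v_k$ and $V_{k+1}$ tend to zero.

By (5.10) and (5.11), $\psi(G_k,Q_k)$ is bounded. Hence $(G_k)$ and $(H_k)$ are bounded, and Theorem 5.2 applies. □

Two examples show the limits of Theorem 5.2. In both, $c(x)$ is the last component of $x$, and $A^-$ and $Z^-$ are formed of coordinate vectors.

First, a bound on $(H_k^{-1})$ cannot replace the bound on $(H_k)$. Take $n=2$, $f(x)=x_{(1)}^4/4$ and $\alpha_2\ge1/2$. Let $r\in(0,1)$ solve $r^2+r^3=1$, and start from $x_0=(1,0)$ and $H_0=1-r$. Then

$$x_k=(r^k,0),\qquad H_k=(1-r)r^{-2k}.$$

Indeed, the unit step-size is always accepted, since (2.3) and (2.4) reduce to $\alpha_1\le(2+r)/4$ and $r^3\le\alpha_2$. The inverses are bounded, but the convergence is only linear.

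Second, the hypotheses do not imply the second order conditions. Take $n=3$ and $f(x)=F(x_{(1)})-a\,x_{(2)}^2$, with $F''\ge1$ and $a\ge0$. Start from $H_0=I$ and a point of the first axis. The iterates stay on that axis, and $H_k$ is diagonal with entries at most one. At the minimizer of $F$, the matrix $G_*$ is singular if $a=0$ and indefinite if $a>0$.

## 6. Conclusion

For confined runs of algorithm RSA, the bounds on the matrices that were introduced to obtain a stationary subsequence give Q-superlinear convergence of the whole sequence. The rules that adapt the multiplier and the penalty parameter need no change. When $a_2\le a_1^2$, a confined run obeys a simple alternative: either $(H_k)$ is unbounded, or the run converges Q-superlinearly to a stationary point.

The bound on $(H_k)$ remains a hypothesis outside the setting of Theorem 5.4, and the constants in the rate depend on the run. The restriction $a_2\le a_1^2$ is used only in (5.5), to control the nonsymmetric part of $g'Z^-$ when the transversal step-sizes are very small. We do not know whether it can be removed when $(H_k^{-1})$ is not assumed bounded.
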